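# Hiding the Zeros in $d$-Step-Ahead Adaptive Control: Finite-Memory Convolution Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the plant is known, a $d$-step-ahead controller cancels the plant zeros, so they affect the input but not the output. We ask whether an adaptive controller can also keep the zeros out of the output. We assume a known delay, known bounds on the orders, and a compact convex parameter set on which the high-frequency gain does not vanish.

For the Projection Algorithm controller of Miller and Shahab the answer is no. With $m\ge1$ zeros in the disk of radius $1-h$, its noise-to-output gain is at most $\exp(O(h^{1-2m}))$. This order is attained in the worst case, provided that the denominator order is at least $d$ and the bound on the parameters is large enough.

The answer is yes if the estimator projects onto the best fits to a sufficiently long, fixed window of data. The output then obeys a convolution bound with a finitely supported kernel that does not depend on the location of the zeros. No excitation or noise bound is required.

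## I. Introduction

A parameter adaptive controller estimates a model on line and applies the control law that would be correct for that model. It is natural to ask which properties of the known-parameter loop survive. For the $d$-step-ahead law, the classical theory recovers boundedness and asymptotic tracking in the absence of noise [8], [9].

Miller and Shahab [1], building on [2], recovered much more. With the ideal Projection Algorithm, the closed loop satisfies a convolution bound with kernel $c\lambda^k$ for every $\lambda\in(\underline\lambda,1)$, where $\underline\lambda<1$ is the largest modulus of an admissible zero. Their approach has since been extended to noisy tracking, multiple models, model reference control and set-point control [3]–[7].

One feature of the known-parameter loop is missing from the bound in [1]. In that loop the tracking error is a combination of the last $d$ noise samples, wherever the zeros lie. In [1], the zeros limit the decay rate of the output and enter the constant $c$. The distinction matters because fast sampling routinely produces zeros near the unit circle [17].

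**Must adaptation expose the zeros at the output?** We give three results.

1. Suppose the estimator refits the last $L$ equations, where $L$ is an explicit function of the orders and the delay. Then the output obeys a **finite-memory convolution bound that is independent of the location of the zeros** (Theorem 1). The input obeys a convolution bound at the exact rate of the actual plant's zeros (Corollary 1). This covers the endpoint $\lambda=\underline\lambda$ and zeros on the unit circle.
2. For the controller of [1], the logarithm of the worst-case noise gain has exact order $(1-\underline\lambda)^{1-2m}$ (Theorem 2). The lower bound assumes a denominator order of at least $d$ and a large enough bound on the parameters. It is produced by a single noise pulse.
3. A window of length at most $m$ does not in general hide $m$ zeros (Section V.B).

The estimator is a constrained form of the affine projection algorithm [10]. Related estimators are known to give finite-time identification or asymptotic regulation without noise [9], [11], [12]. Gain bounds under adversarial noise have been obtained for plants with a measured state [14], [15]. The use of determinant ratios to analyse least squares is also classical [13]. The two steps that we believe to be new are the filtering of the regressor by the unknown numerator, and an eigenvalue argument that gives a linear bound after a fixed number of steps. We know of no earlier finite-memory bound of this kind.

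We use the Euclidean norm and its induced matrix norm, and $e_i$ is the $i$th standard basis vector. For a compact set $\mathcal S$ we write $\|\mathcal S\|=\max_{x\in\mathcal S}\|x\|$. If $\mathcal S$ is also convex, $\pi_{\mathcal S}$ is the projection onto it. For a polynomial $P(z^{-1})=\sum_iP_iz^{-i}$ and a signal $x$, we write $Px(t)=\sum_iP_ix(t-i)$.

## II. The Setup

As in [1], the plant is
$$Ay(t)=Bu(t-d)+w(t),\tag{1}$$
where $A=1+a_1z^{-1}+\dots+a_nz^{-n}$, $B=b_0+\dots+b_mz^{-m}$, $b_0\neq0$ and $n,d\ge1$. The vector of coefficients lies in a known set $\mathcal S_{ab}$.

Write $1=FA+z^{-d}\alpha$ with $\deg F<d$, and put $\beta=FB$ and $\bar w(t)=Fw(t+d)$. This gives the predictor form
$$y(t+d)=\phi(t)^T\theta^*+\bar w(t),\tag{2}$$
$$\phi(t)=[\,y(t)\ \cdots\ y(t-n+1)\ \ u(t)\ \cdots\ u(t-m-d+1)\,]^T .$$
The vector $\theta^*$ lists the coefficients of $\alpha$ and $\beta$. Its dimension is $p:=n+m+d$, and its $(n+1)$th entry is $b_0$.

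**Assumption 1.** The set $\mathcal S_{ab}$ is compact, and a known compact convex set $\mathcal S\subset\mathbf R^p$ contains every admissible $\theta^*$. For some $R\ge1$ we have $\|\mathcal S_{ab}\|\le R$, $\|\mathcal S\|\le R$, and $|e_{n+1}^T\theta|\ge1/R$ for all $\theta\in\mathcal S$.

**Remark 1.** These are the hypotheses of [1] with the minimum phase requirement removed.

### A. Initialization

The controller starts at time $t_0$, with initial condition
$$x_0=[\,y(t_0-1)\ \cdots\ y(t_0-n-d+1)\ \ u(t_0-1)\ \cdots\ u(t_0-m-2d+1)\,]^T .$$
Older samples of $y$ and $u$ do not affect the plant from $t_0$ onward, and we set them to zero. For $t<t_0$ we *define* $w(t)$ by (1). Then (1) and (2) hold for all $t\in\mathbf Z$.

### B. Parameter Estimation

Both estimators start from $\hat\theta(t_0-1)=\theta_0\in\mathcal S$ and run for $t\ge t_0$.

Let $e(t)=y(t)-\phi(t-d)^T\hat\theta(t-1)$ and $\delta\in(0,\infty]$. The estimator of [1] sets
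$$\hat\theta(t)=\pi_{\mathcal S}\Big(\hat\theta(t-1)+\frac{\phi(t-d)}{\|\phi(t-d)\|^2}\,e(t)\Big)\tag{3}$$
if $\phi(t-d)\ne0$ and $|e(t)|<(2\|\mathcal S\|+\delta)\|\phi(t-d)\|$. Otherwise it leaves the estimate unchanged.

The **windowed estimator** makes the smallest change that best fits the last $L$ equations:
$$\mathcal M(t)=\operatorname*{argmin}_{\theta\in\mathcal S}\sum_{j=t-L+1}^{t}\big[y(j)-\phi(j-d)^T\theta\big]^2,\qquad \hat\theta(t)=\pi_{\mathcal M(t)}\big(\hat\theta(t-1)\big).\tag{4}$$
The set $\mathcal M(t)$ is nonempty, compact and convex, so (4) is well defined.

### C. Properties of the Estimation Algorithm

Put $\tilde\theta(t)=\hat\theta(t)-\theta^*$ for $t\ge t_0$, and $\tilde\theta(t)=0$ for $t<t_0$.

**Proposition 1.** *With the estimator (4), for every $t$,*
$$\sum_{j=t-d-L+1}^{t-d}\big[\phi(j)^T\tilde\theta(t)\big]^2\le4\sum_{j=t-d-L+1}^{t-d}\bar w(j)^2 .\tag{5}$$
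*If $t>t_0$ and the right side is zero, then*
$$\|\tilde\theta(t)\|^2\le\|\tilde\theta(t-1)\|^2-\|\hat\theta(t)-\hat\theta(t-1)\|^2 .\tag{6}$$

**Proof.** We may assume that $t\ge t_0$. The residuals of $\hat\theta(t)$ are $\bar w(j)-\phi(j)^T\tilde\theta(t)$, and those of $\theta^*$ are $\bar w(j)$. The first vector is no longer than the second, so the triangle inequality gives (5). If the right side is zero, then $\theta^*\in\mathcal M(t)$, and (6) is the usual inequality for projection onto a convex set. $\square$

### D. The Control Law

For $t\ge t_0$, the input $u(t)$ is determined by
$$\phi(t)^T\hat\theta(t)=y^*(t+d).\tag{7}$$
The controller never reads $y^*(t+d)$ for $t<t_0$, and we *define* these samples to be $\phi(t)^T\theta^*$. The tracking error $\varepsilon=y^*-y$ then satisfies
$$\varepsilon(t+d)=\phi(t)^T\tilde\theta(t)-\bar w(t),\qquad t\in\mathbf Z.\tag{8}$$

The initial condition is now represented by the artificial samples $w(j)$, $j<t_0$, and $y^*(j)$, $j<t_0+d$. They are bounded by a constant times $\|x_0\|$, and they vanish for $j<t_0-n-m-2d$.

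## III. Preliminary Analysis

Fix an integer $r\ge0$ and a polynomial
$$Q=1+q_1z^{-1}+\dots+q_rz^{-r},\qquad |q_i|\le R .$$
The controller does not use $Q$. The choice $Q=1$ answers our main question, and other choices give sharper tracking bounds. Put
$$\ell=n+m+r+2d,\qquad K=\ell+d,$$
and suppose that $L\ge(2p+2)K$.

The letter $C$ denotes constants that depend only on $n,m,d,r,L,R$. Its value may change from line to line.

### A. A Regressor Without the Zero Dynamics

The regressor $\phi$ contains $u$, which can be much larger than $y$. We therefore work with
$$\psi(t):=QB\phi(t).$$
By (1), its entries are
$$B(Qy^*-Q\varepsilon)(t-i),\qquad 0\le i<n,$$
$$A(Qy^*-Q\varepsilon)(t+d-i)-Qw(t+d-i),\qquad 0\le i<m+d .$$
The input no longer appears. Define
$$E(t)=\max_{0\le i<\ell}|\varepsilon(t+d-i)| ,$$
and let $W(t)$ and $Y(t)$ be the maxima of $|w(j)|$ and $|Qy^*(j)|$ over $t-d-L\le j\le t+d$.

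The vector $\psi(j)$ involves $\varepsilon$ only at times $j-n-m-r+1,\dots,j+d$. The newest sample occurs only in entry $n+1$, with coefficient $-1$. Hence
$$\|\psi(j)+\varepsilon(j+d)e_{n+1}\|\le C\,[E(t-1)+W(t)+Y(t)],\qquad t-d<j\le t.\tag{9}$$

**Proposition 2.** *With the controller (4), (7), for every $t\in\mathbf Z$,*
$$|\psi(j)^T\tilde\theta(t)|\le CW(t),\qquad t-d-L+m+r<j\le t-d,\tag{10}$$
$$|\varepsilon(t+d)|\le CW(t)+C\sum_{j=t-d+1}^{t}|\psi(j)^T\tilde\theta(t)|,\tag{11}$$
$$E(t)+\|\psi(t)\|\le C\,[E(t-1)+W(t)+Y(t)].\tag{12}$$

**Proof.** Fix $t$ and put $g(j)=\phi(j)^T\tilde\theta(t)$. Since the estimate is frozen,
$$QBg(j)=\psi(j)^T\tilde\theta(t).\tag{13}$$
By (5), $|g(j)|\le CW(t)$ for $t-d-L<j\le t-d$. Substituting this in (13) gives (10).

The constant coefficient of $QB$ is $b_0$, and $|b_0|\ge1/R$. Solving (13) forward for at most $d$ steps therefore gives
$$|g(j)|\le CW(t)+C\sum_{i=t-d+1}^{j}|\psi(i)^T\tilde\theta(t)|,\qquad t-d-L<j\le t.\tag{14}$$
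Stability of $1/B$ is not needed, because the number of steps is bounded. Taking $j=t$ and using (8) proves (11).

Now write $D=E(t-1)+W(t)+Y(t)$. By (9), $\|\psi(i)\|\le CD$ for $t-d<i<t$. So (14) gives $|g(j)|\le CD$ for $t-m-r\le j<t$. Next use (13) at $j=t$, together with (8) and (9), to obtain
$$\big|\,[b_0+e_{n+1}^T\tilde\theta(t)]\,\varepsilon(t+d)\big|\le CD .$$
The bracket is the $(n+1)$th entry of a point of $\mathcal S$, so its modulus is at least $1/R$. Thus $|\varepsilon(t+d)|\le CD$, and (12) follows from (9). $\square$

### B. An Eigenvalue Bound

We will show that a large tracking error forces a large increase in the determinant of a Gram matrix. The next result says that such increases cannot continue for long.

**Proposition 3.** *Let $J=2p+1$ and $\kappa>0$. Let $I=G_0\preceq G_1\preceq\dots\preceq G_J$ be symmetric $p\times p$ matrices, and let $X_0\ge X_1\ge\dots\ge X_J>0$. Suppose that*
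$$X_i\le\frac{\det G_i}{\det G_{i-1}},\qquad \|G_i-G_{i-1}\|\le\kappa X_{i-1},\qquad 1\le i\le J .$$
*Then $X_J\le(1+\kappa)^{p(p+1)}$.*

**Proof.** We may assume that $X_J>1$. Let $\sigma_k(i)$ be the $k$th smallest eigenvalue of $G_i$. By Weyl's inequalities,
$$\sigma_k(i-1)\le\sigma_k(i)\le\sigma_k(i-1)+\kappa X_{i-1}.$$
Put $D_k(i)=\ln\sigma_k(i)-\ln\sigma_k(i-1)\ge0$.

Let $i_k$ be the largest $i\in\{1,\dots,J\}$ with $\sigma_k(i-1)\le X_{i-1}$. It exists because $\sigma_k(0)=1$. For $i>i_k$ we have $D_k(i)\le\ln(1+\kappa)$. For the earlier indices, monotonicity of $X_i$ gives
$$\sum_{i<i_k}\frac{D_k(i)}{\ln X_i}\le\frac{\ln\sigma_k(i_k-1)}{\ln X_{i_k-1}}\le1 .$$

Choose a set $\mathcal I\subset\{1,\dots,J\}$ of $p+1$ indices that avoids $i_1,\dots,i_p$. Since $\ln X_i\le\sum_kD_k(i)$,
$$p+1\le\sum_{k=1}^p\sum_{i\in\mathcal I}\frac{D_k(i)}{\ln X_i}\le p+\frac{p(p+1)\ln(1+\kappa)}{\ln X_J}.$$
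Rearranging proves the claim. $\square$

## IV. The Main Results

### A. The Windowed Estimator Hides the Zeros

**Theorem 1.** *Let Assumption 1 hold, let $r\ge0$, and let*
$$L\ge2(n+m+d+1)(n+m+r+3d).$$
*There is a constant $c$, depending only on $n,m,d,r,L,R$, for which the controller (4), (7) has the following properties. They hold for every plant in $\mathcal S_{ab}$, all $t_0$, $x_0$, $\theta_0\in\mathcal S$, $y^*$ and $w$, and every $Q=1+q_1z^{-1}+\dots+q_rz^{-r}$ with $|q_i|\le R$.*

*(i) With $y^*$ and $w$ extended as in Section II, for every $k$,*
$$|\varepsilon(k)|\le c\sum_{j=k-2L}^{k}\big(|Qy^*(j)|+|w(j)|\big).\tag{15}$$
*In particular, for $k\ge t_0$,*
$$|y(k)|\le c\|x_0\|\mathbf 1_{\{k<t_0+2L+d\}}+c\sum_{j=\max(k-2L,\,t_0+d)}^{k}|y^*(j)|+c\sum_{j=\max(k-2L,\,t_0)}^{k}|w(j)| .\tag{16}$$

*(ii) If $w(t)=0$ for $t\ge t_0$, then*
$$\sum_{k\ge t_0}\varepsilon(k)^2\le c\Big(\|x_0\|^2+\sup_j|Qy^*(j)|^2\Big).$$

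**Remark 2.** By (16), the gain from $(y^*,w)$ to $y$ is bounded in every $\ell_q$ norm, uniformly in the location of the zeros. With zero inputs, the output vanishes after $2L+d$ steps. If $B$ has a zero outside the open unit disk, then $u$ may be unbounded, just as in the known-parameter loop.

**Remark 3.** Part (i) uses only (5) and the bounds in Assumption 1. It therefore holds for any choice of minimizer in (4), and for nonconvex $\mathcal S$.

**Proof.** Fix $k$, and let $\omega$ be any number larger than
$$\max_{k-2L\le j\le k}\big(|Qy^*(j)|+|w(j)|\big).$$
Put $J=2p+1$ and $T_i=k-d-(J-i)K$ for $0\le i\le J$. Since $L\ge JK+K$, we have $W(t),Y(t)\le\omega$ for $T_0<t\le T_J$.

For $T_0\le t\le T_J$, define
$$G(t)=I+\frac1{\omega^2}\sum_{j=T_0+1}^{t}\psi(j)\psi(j)^T,\qquad H(t)=1+\frac{E(t)^2}{\omega^2},$$
and write $G_i=G(T_i)$ and $H_i=H(T_i)$.

**Claim 1.** *For $1\le i\le J$, we have $H_i\le CH_{i-1}$ and $\|G_i-G_{i-1}\|\le CH_{i-1}$.*

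By (12), $H(t)+\|\psi(t)\|^2/\omega^2\le CH(t-1)$ for $T_0<t\le T_J$. Apply this $K$ times.

**Claim 2.** *For $1\le i\le J$, we have $H_i\le C\det G_i/\det G_{i-1}$.*

Let $T_i-\ell<t\le T_i$, so that $t-d>T_{i-1}$. Because $T_J-L+m+r\le T_0$, inequality (10) applies to every $j$ with $T_0<j\le t-d$. Together with $\|\tilde\theta(t)\|\le2R$, it gives
$$\tilde\theta(t)^TG_{i-1}\tilde\theta(t)\le C .$$
All eigenvalues of $G_{i-1}^{-1/2}G_iG_{i-1}^{-1/2}$ are at least one, so the largest is at most their product. Therefore
$$\tilde\theta(t)^TG_i\tilde\theta(t)\le C\,\frac{\det G_i}{\det G_{i-1}} .$$
On the other hand, (11) gives
$$\frac{\varepsilon(t+d)^2}{\omega^2}\le C\big[1+\tilde\theta(t)^TG_i\tilde\theta(t)\big].$$
The determinant ratio is at least one, so maximizing over $t$ proves the claim.

Let $C_1\ge1$ be a constant that serves in both claims. The numbers $X_i=C_1^{-i}H_i$ satisfy the hypotheses of Proposition 3 with $\kappa=C_1^J$. Hence $H_J\le C$, and so
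$$|\varepsilon(k)|\le E(T_J)\le C\omega .$$
Letting $\omega$ decrease to the maximum above proves (15). Taking $Q=1$ and bounding the artificial samples by $C\|x_0\|$ gives (16).

For (ii), put $M=\|x_0\|+\sup_j|Qy^*(j)|$, which we may assume is finite. By (15) and (12), both $|\varepsilon|$ and $\|\psi\|$ are bounded by $CM$.

Let $t\ge t_1:=t_0+d+L$, so that $W(t)=W(t+d)=0$. Applying (10) at time $t+d$ shows that $\psi(j)^T\tilde\theta(t+d)=0$ for $t-d<j\le t$. Then (11) gives
$$|\varepsilon(t+d)|\le CM\,\|\hat\theta(t+d)-\hat\theta(t)\| .$$
By (6), $\sum_{t>t_1}\|\hat\theta(t)-\hat\theta(t-1)\|^2\le4R^2$. The Cauchy–Schwarz inequality now gives $\sum_{t\ge t_1}\varepsilon(t+d)^2\le CM^2$. Each of the remaining $L+2d$ terms is also at most $CM^2$. $\square$

We can now recover the input from the output by linear filtering.

**Corollary 1.** *In the setting of Theorem 1, suppose that the impulse response $\eta$ of $1/B$, for the actual plant, satisfies*
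$$|\eta_i|\le\gamma\,\mathcal K(i),\qquad \mathcal K(i):=(1+i)^{\mu-1}\lambda^i,$$
*where $\lambda>0$ and $\mu\ge1$. Then for $k\ge t_0$,*
$$\|\phi(k)\|\le c'\gamma\Big[\mathcal K(k-t_0)\|x_0\|+\sum_{j=t_0}^{k}\mathcal K(k-j)\big(|y^*(j+d)|+|w(j)|\big)\Big],$$
*where $c'$ depends only on $n,m,d,L,R,\lambda,\mu$.*

**Proof.** By causality we may set $w(j)=y^*(j+d)=0$ for $j>k$. All signals vanish in the distant past, so
$$u(t)=\sum_{i\ge0}\eta_i\,(Ay-w)(t+d-i).$$
Insert (16), and note that a bounded shift of the argument changes $\mathcal K$ by a bounded factor. The output entries of $\phi(k)$ are covered by (16) directly, since $\gamma\ge|\eta_0|\ge1/R$. $\square$

**Remark 4.** If $B$ is not constant, we may take $\lambda$ to be the largest modulus of its zeros, and $\mu$ to be the largest multiplicity at that modulus. This is the exact rate of the zero dynamics. One controller achieves it for every admissible plant, without knowing $\lambda$.

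**Remark 5.** Suppose that $Qy^*=0$, as for a sum of sinusoids of unknown frequencies. After a fixed transient, (15) bounds the tracking error by the recent noise alone, whatever the amplitude of $y^*$.

One can also follow the classical device of multiplying (1) by $Q$ [9]; see [16] for related asymptotic results. This gives a plant with polynomials $QA$, $QB$ and noise $Qw$. Theorem 1 applies to a controller designed for this larger model, even when $Q$ has roots on the unit circle. It gives (15) with $Qw$ in place of $w$.

### B. The Cost of the Projection Algorithm

Fix $n,m,d,R$ and $\delta$, and consider the controller (3), (7) of [1], with $x_0=0$ and $y^*=0$. Let $\Gamma(h)$ be the supremum of $\|y\|_\infty$ over:

- all pairs $(\mathcal S_{ab},\mathcal S)$ that satisfy Assumption 1 and for which every admissible zero has modulus at most $1-h$;
- all plants in $\mathcal S_{ab}$, all $\theta_0\in\mathcal S$, and all $w$ with $\|w\|_\infty\le1$.

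The corresponding quantity is bounded as $h\to0$ for the known-parameter controller and, by Theorem 1, for the windowed controller.

**Theorem 2.** *Let $m\ge1$ and $\delta\in(0,\infty]$.*

*(i) There is a constant $c_2$ such that $\Gamma(h)\le\exp(c_2h^{1-2m})$ for $0<h\le1/2$.*

*(ii) If $n\ge d$ and $R\ge131\,m!$, there is a constant $c_1>0$ such that $\Gamma(h)\ge\exp(c_1h^{1-2m})$ for all sufficiently small $h$.*

**Remark 6.** This is a worst case over parameter sets, and a particular set may behave better. The set $\mathcal S$ used for (ii) is the convex hull of the admissible parameters, which is the choice suggested in [1].

**Proof.** Part (i) is proved in the Appendix. For (ii), let $h\le1/(8d)$ and put
$$\rho=1-2h,\qquad g=h^m,\qquad a=128\,m! .$$

**Step 1: The plants.** For $s\in[0,\tfrac12]$, let
$$A_s=1+(a+s)z^{-d},\qquad B_s=(1-\rho z^{-1})^m-sg\,z^{-1}.$$
If $|z|>1-h$, then
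$$|z|\,|1-\rho/z|^m>(1-h)\Big(\frac h{1-h}\Big)^m\ge g,$$
so $z$ is not a zero of $B_s$.

Here $F=1$. Let the true plant have $s=0$, and write $B=B_0$. The predictor parameters form the segment
$$\mathcal S=\{\theta^*-sv:\ 0\le s\le\tfrac12\},\qquad v=e_1+g\,e_{n+2}.$$
Assumption 1 holds, since $a+2^m+1\le131\,m!$.

Take $t_0=0$ and $\theta_0=\theta^*-v/2$, and let $w$ be a unit pulse at time $0$. Write
$$\hat\theta(t)=\theta^*-s(t)v,\qquad \xi(t)=v^T\phi(t)=y(t)+g\,u(t-1).$$
Then $y(0)=1$, $y(t)=0$ for $0<t<d$, and $s(t)=\frac12$ for $0\le t<d$. For $t\ge0$, the closed loop is
$$y(t+d)=s(t)\xi(t),\qquad Bu(t)=a\,y(t)+s(t)\xi(t),\tag{17}$$
$$s(t+d)=s(t+d-1)\Big(1-\frac{\xi(t)^2}{\|v\|^2\|\phi(t)\|^2}\Big).\tag{18}$$

The impulse response of $1/B$ is $\eta_j=\binom{j+m-1}{m-1}\rho^j>0$, so all signals are nonnegative. The filter $(1-\rho z^{-1})/B$ also has a nonnegative impulse response. Hence $u(t)\ge\rho u(t-1)$. Moreover $u(0)\ge a$.

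**Step 2: The estimate moves slowly.** Put $\chi(t)=\xi(t)/u(t)$ for $t\ge0$, and $\chi(t)=0$ for $t<0$. We have $\chi(0)\le1/a$. Since $\rho^d\ge3/4$, (17) gives
$$\chi(t)\le\tfrac23\chi(t-d)+\tfrac43g,\qquad t\ge1 .$$
Therefore
$$\chi(t)\le4g+a^{-1}(2/3)^{t/d}\,\mathbf 1_{\{d\text{ divides }t\}} .$$
With $T=\lfloor1/(128g^2)\rfloor$, it follows that
$$\sum_{t=0}^{T-1}\chi(t)^2\le32g^2T+\frac{4}{a^2}\le\frac12 .$$
By (18), $s(t+d-1)-s(t+d)\le\chi(t)^2/2$. Thus $s(t)\ge1/4$ for $0\le t\le T$, and (17) gives
$$y(t+d+1)\ge\tfrac14\,g\,u(t),\qquad 0\le t<T.\tag{19}$$

**Step 3: The input doubles repeatedly.** Let $M=\lfloor1/h\rfloor$. Suppose that $t\ge0$ and $t':=t+M+d+1\le T$. By (17), (19) and Step 1,
$$u(t')\ge a\sum_{j=0}^M\eta_j\,y(t'-j)\ge\frac{ag}4\sum_{j=0}^M\eta_j\,\rho^{M-j}u(t)=\frac{ag}{4}\rho^M\binom{M+m}{m}u(t).$$
We have $\rho^M\ge1/16$ and $\binom{M+m}m\ge h^{-m}/m!$. Hence $u(t')\ge2u(t)$.

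Since $M+d+1\le2/h$, there is a time $t<T$ with $u(t)\ge a\,2^{\lfloor(T-1)h/2\rfloor}$. Now (19) gives
$$\ln\|y\|_\infty\ge\frac{\ln2}{256}\,h^{1-2m}-O\big(\ln(1/h)\big),$$
which proves (ii). $\square$

## V. Two Examples

Both examples have $n=d=1$ and $m\ge1$.

### A. One Unknown Pole

The controller (3), (7) can expose the zeros even when they are known exactly. Let
$$B=(1-\rho z^{-1})^m,\qquad A_s=1+(a+s)z^{-1},\quad s\in[0,2],$$
with $\rho=1-h$, $0\le h\le1/2$ and $a=128\,m!$. Let $\mathcal S$ be the corresponding segment. The true plant has $s=0$, the initial estimate has $s=2$, and a unit noise pulse is applied from rest. Then (17) and (18) hold with $g=0$. In particular,
$$y(t+1)=s(t)y(t),\qquad 0\le s(t)-s(t+1)\le2\,y(t)^2/u(t)^2 .$$

Let $I_i$ be the set of times $t\ge0$ at which $2^{-i-1}<s(t)-1\le2^{-i}$. If one of these sets is infinite then $y$ is unbounded, so assume that they are finite. We show by induction that, whenever $2^ih\le1$,

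- $s$ falls by at most $2^{-2mi}/16$ per step on $I_i$;
- $|I_i|\ge6\cdot2^{(2m-1)i}$.

Let $t\in I_i$ and $0\le j<2^i$. If $i\ge1$, then $|I_{i-1}|\ge2^i$, so $s\le1+2^{1-i}$ on $[t-j,t]$. Hence $y(t-j)\ge e^{-2}y(t)$, and this is trivial for $i=0$. Also $\rho^j\ge e^{-1}$. Summing the impulse response of $1/B$ gives
$$u(t)\ge\frac{a\,e^{-3}2^{mi}}{m!}\,y(t)\ge6\cdot2^{mi}y(t).$$
This proves the first assertion. The first assertion for $i-1$, or the initial value when $i=0$, shows that $s$ enters $I_i$ with $s-1\ge\frac78\,2^{-i}$. The second assertion follows.

The output is therefore multiplied by at least $8^{2^{(2m-2)i}}$ across $I_i$. For $h>0$, its peak is at least $\exp(c\,h^{2-2m})$, with $c>0$ depending only on $m$. For $h=0$ it is **unbounded**, even when $m=1$. With the controller of Theorem 1, the same output is bounded uniformly in $h$ and vanishes in finite time.

### B. Short Windows Do Not Suffice

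Consider the controller (4), (7) with $1\le L\le m$. Take
$$y(t+1)=5y(t)+u(t)-\rho u(t-L)+w(t+1),\qquad \tfrac12\le\rho<1,$$
$$\mathcal S=[-6,6]\times[\tfrac12,\tfrac32]\times[-2,2]^m,\qquad \theta_0=\theta^*-5e_1,\qquad x_0=0 .$$
Put $U=1/(1-\rho)$. We construct inputs bounded by $5$ for which $\|y\|_\infty>c_0U$, where $c_0>0$ depends only on $m$.

Let $y^*(j)=1$ at the times $j=0,-L,-2L,\dots$ that exceed $t_0$, and let $y^*(j)=0$ otherwise. Let $w(j)=-5y^*(j-1)$ for $j\le0$, and $w(j)=0$ afterwards.

Up to time $0$ we have $y=y^*$. The data then fit $\theta_0$ exactly, so the estimate does not move. Also $y(0)=1$ and $y(1)=5$.

Let $u^0$ solve $Bu^0(t)=y^*(t+1)$ from rest. It is supported on $t\equiv-1\pmod L$. Choose $t_0$ so negative that $u^0(-1-L)\ge U/2$. Then the nonzero values of $u^0$ on $[-1-L,U]$ are at least $U/8$. Furthermore, $u=u^0$ at negative times, and
$$|u(t)-u^0(t)|\le6\sum_{j=0}^{t+1}|y(j)|,\qquad t\ge0 .$$

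Suppose that $t\ge1$, that $|y(j)|\ge2|y(j-1)|$ for $1\le j\le t$, and that $|y(t)|\le c_0U$. For small $c_0$ this implies $t\le U$.

For $1\le k\le t$, consider the matrix $[u(k-1-i-j)]_{0\le i,j<L}$. With $u^0$ in place of $u$, it has exactly one nonzero entry in each row and column. The entrywise difference is at most $12c_0U$. So for small $c_0$ the matrix has an inverse of norm at most $16/U$.

The estimate $\hat\theta(k-1)$ satisfies every equation in the window at time $k$ except the newest, whose residual is $y(k)$. Hence an exact fit exists within distance $16|y(k)|/U$ of it. By induction on $k$, these fits lie in $\mathcal S$ when $c_0$ is small, and
$$\|\hat\theta(t)-\theta_0\|\le32c_0 .$$

The window at time $t$ is free of noise, so $\phi(t-L)^T\tilde\theta(t)=0$. By (8),
$$y(t+1)=-\tilde\theta(t)^TB\phi(t)=5[y(t)-\rho y(t-L)]-[\hat\theta(t)-\theta_0]^TB\phi(t).$$
We have $|y(t-L)|\le|y(t)|/2$, and (1) gives $\|B\phi(t)\|\le C(|y(t)|+|y(t+1)|)$. For small $c_0$ it follows that $|y(t+1)|\ge2|y(t)|$. Thus $|y|$ keeps doubling until it exceeds $c_0U$.

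## VI. Summary and Conclusions

Adaptation need not expose the plant zeros. Under Assumption 1, projection onto the best fits to a fixed window gives a finite-memory bound on the output, uniformly in the location of the zeros. It also gives a bound on the input at the exact rate of the zero dynamics. For the estimator of [1], under the conditions of Theorem 2, the worst-case noise gain is instead $\exp(\Theta(h^{1-2m}))$.

The constant in Theorem 1 has not been optimized, and the proof makes it grow rapidly with the orders. The shortest adequate window is also open. Section V.B shows that it must in general exceed $m$, while Theorem 1 uses a length that is quadratic in the orders.

## VII. Appendix

**Proof of Theorem 2(i).** We follow the division into small-noise and large-noise intervals used in [1], keeping track of $h$. Here $C$ depends only on $n,m,d,R$. Put $\sigma=1-h/2$.

**Step 1: Two models.** Equations (1) and (7) give the crude bound
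$$\|\phi(t)\|\le C(\|\phi(t-1)\|+1).\tag{20}$$
Solving (1) for $u(t)$ gives
$$\phi(t)=A_g\phi(t-1)+f(t),\qquad f(t)=y(t)e_1+b_0^{-1}(Ay-w)(t+d)\,e_{n+1},\tag{21}$$
where $\|A_g\|\le C$ and $\det(I-z^{-1}A_g)=B/b_0$.

The impulse response of $b_0/B$ is dominated by
$$\binom{i+m-1}{m-1}(1-h)^i\le Ch^{1-m}\sigma^i .$$
The adjugate formula therefore gives $\|A_g^i\|\le Ch^{1-m}\sigma^i$.

Let $\Lambda=K_0h^{-m}$, where $K_0\ge1$ will be chosen independently of $h$. Fix $k$ with $\|\phi(k)\|>\Lambda$. Let $\tau<k$ be the last earlier time with $\|\phi(\tau)\|\le\Lambda$. Since $x_0=0$, we have $\tau\ge t_0-1$.

**Step 2: The estimator.** For $\tau<t\le k$, put
$$\zeta(t)=\frac{|\phi(t)^T\tilde\theta(t)|}{\|\phi(t)\|},\qquad \nu(t)=\frac{|\phi(t)^T\tilde\theta(t+d-1)|}{\|\phi(t)\|}.$$
Take $K_0$ so large that $|\bar w|<\delta\Lambda$. Then the update (3) is performed at time $t+d$. Expanding the square and using the nonexpansiveness of $\pi_{\mathcal S}$, we obtain
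$$\|\tilde\theta(t+d)\|^2\le\|\tilde\theta(t+d-1)\|^2-\nu(t)^2+C\Lambda^{-2},$$
$$\|\hat\theta(t+d)-\hat\theta(t+d-1)\|\le\nu(t)+C\Lambda^{-1}.$$
For $t\ge\tau+d$, the second inequality gives
$$\zeta(t)\le\sum_{i=0}^{d-1}\nu(t-i)+C\Lambda^{-1}.$$
For earlier $t$ we use $\zeta(t)\le2R$. Summing the first inequality then yields
$$\sum_{t=\tau+1}^k\big(\zeta(t)+\Lambda^{-1}\big)^2\le C+C(k-\tau)\Lambda^{-2}.\tag{22}$$

**Step 3: A scalar comparison.** By (8), $|y(t+d)|\le\zeta(t)\|\phi(t)\|+C$ for $\tau<t\le k$. Hence
$$\|f(t)\|\le C+C\sum_{i=0}^{n+d}\zeta(t-i)\|\phi(t-i)\|,\qquad \tau+n+d<t\le k .$$
For $\tau<t\le\tau+n+d$, (20) and the identity $f(t)=\phi(t)-A_g\phi(t-1)$ give $\|f(t)\|\le C\Lambda$.

For $\tau\le t\le k$, define
$$Z(t)=\sigma^{t-\tau}\Lambda+\sum_{j=\tau+1}^t\sigma^{t-j}\big(\zeta(j)+\Lambda^{-1}\big)\|\phi(j)\| .$$
Solve (21), using $\sigma\ge1/2$ and $\|\phi(j)\|>\Lambda$ for $\tau<j\le k$. This gives $\|\phi(t)\|\le Ch^{1-m}Z(t)$. By (20), we also have $\|\phi(t)\|\le Ch^{1-m}Z(t-1)$ for $\tau<t\le k$.

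Consequently, by the arithmetic–geometric mean inequality,
$$\frac{Z(t)}{Z(t-1)}\le1-\frac h2+Ch^{1-m}\big(\zeta(t)+\Lambda^{-1}\big)\le\exp\Big(-\frac h4+Ch^{1-2m}\big(\zeta(t)+\Lambda^{-1}\big)^2\Big).$$
Multiplying these inequalities and using (22),
$$Z(k)\le\Lambda\exp\Big(Ch^{1-2m}+(k-\tau)h\big[CK_0^{-2}-\tfrac14\big]\Big).$$
The constants $C$ do not depend on $K_0$, so we may choose $K_0$ to make the square bracket negative. Then
$$|y(k)|\le\|\phi(k)\|\le CK_0h^{1-2m}\exp(Ch^{1-2m})\le\exp(c_2h^{1-2m}).$$
After increasing $c_2$ if necessary, the same bound holds when $\|\phi(k)\|\le\Lambda$. $\square$

## References

[1] D. E. Miller and M. T. Shahab, "Classical $d$-step-ahead adaptive control revisited: Linear-like convolution bounds and exponential stability," *Proc. American Control Conf.*, 2019, pp. 417–422. Extended version: arXiv:1902.09372.

[2] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability," *Math. Control Signals Syst.*, vol. 30, art. 19, 2018.

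[3] D. E. Miller and M. T. Shahab, "Adaptive tracking with exponential stability and convolution bounds using vigilant estimation," *Math. Control Signals Syst.*, vol. 32, pp. 241–291, 2020.

[4] M. T. Shahab and D. E. Miller, "Model reference adaptive control with linear-like closed-loop behavior," *Proc. IEEE Conf. Decision and Control*, 2021. arXiv:2109.10611.

[5] M. T. Shahab and D. E. Miller, "Asymptotic tracking and linear-like behavior using multi-model adaptive control," *IEEE Trans. Autom. Control*, vol. 67, pp. 203–219, 2022.

[6] M. T. Shahab and D. E. Miller, "Revisiting model reference adaptive control: Linear-like closed-loop behavior," *IEEE Trans. Autom. Control*, vol. 70, pp. 1483–1498, 2025.

[7] M. T. Shahab, "Adaptive control with set-point tracking and linear-like closed-loop behavior," arXiv:2508.12225, 2025.

[8] G. C. Goodwin, P. J. Ramadge and P. E. Caines, "Discrete-time multivariable adaptive control," *IEEE Trans. Autom. Control*, vol. 25, pp. 449–456, 1980.

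[9] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[10] K. Ozeki and T. Umeda, "An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties," *Electronics and Communications in Japan*, vol. 67, no. 5, 1984.

[11] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification," Parts I and II, arXiv:1609.03016 and arXiv:1609.03017, 2016.

[12] C. Ebenbauer, F. Pfitz and S. Yu, "Control of unknown (linear) systems with receding horizon learning," arXiv:2010.05891, 2020.

[13] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[14] U. Ghai, X. Chen, E. Hazan and A. Megretski, "Robust online control with model misspecification," *Proc. Learning for Dynamics and Control*, 2022.

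[15] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[16] J. B. Hoagg and D. S. Bernstein, "Discrete-time adaptive command following and disturbance rejection with unknown exogenous dynamics," *Proc. IEEE Conf. Decision and Control*, 2006.

[17] K. J. Åström, P. Hagander and J. Sternby, "Zeros of sampled systems," *Automatica*, vol. 20, pp. 31–38, 1984.
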